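\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\faircost}{\operatorname{fair-cost}}
\newcommand{\Filter}{\operatorname{Filter}}
\newcommand{\LP}{\operatorname{BallLP}}

\title{A Simple Approximation Algorithm for Socially Fair Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Makarychev and Vakilian that socially fair $\ell_p$-clustering with $\ell$ groups has an $(e^{O(p)}\frac{\log\ell}{\log\log\ell})$-approximation. The problem asks for $k$ centers in a metric space that minimize the largest clustering cost paid by any group.

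The algorithm solves a linear program with no assignment variables, runs the classical greedy filter, enlarges the radii of a greedily chosen set of points, and runs the filter again. It is deterministic. The analysis changes neither the instance nor the LP solution, and it replaces the concentration inequalities of earlier proofs with one averaging argument.
\end{abstract}

\section{Introduction}\label{sec:intro}

A clustering of low total cost may still serve one part of a population badly. For this reason, \citet{ABV21} and \citet{GSV21} proposed to judge a clustering by the cost of the group that it serves worst. The same objective had appeared in the work of \citet{AGGN10} on facility location under uncertainty, where the groups are demand scenarios.

\begin{definition}[Socially Fair $\ell_p$-Clustering]
An instance consists of an $n$-point metric space $(P,d)$, an integer $k\ge1$, an exponent $p\ge1$, and a weight function $w_j:P\to\mathbb{R}_{\ge0}$ for each group $j\in[\ell]$. The weights are arbitrary, so groups may overlap. For nonempty $C\subseteq P$, let $d(u,C)=\min_{v\in C}d(u,v)$ and
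\[
\cost_j(C)=\sum_{u\in P}w_j(u)\,d(u,C)^p,
\qquad
\faircost(C)=\max_{j\in[\ell]}\cost_j(C).
\]
The task is to minimize $\faircost(C)$ subject to $|C|\le k$. The minimum is denoted by $z^*$.
\end{definition}

\citeauthor{AGGN10} obtained an $O(\log n+\log\ell)$-approximation for $p=1$. \citet{MV21} improved the ratio to $e^{O(p)}\frac{\log\ell}{\log\log\ell}$ for all $p$. By a result of \citet{BCMN14}, this dependence on $\ell$ is optimal unless $\mathrm{NP}\subseteq\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$. The only other proof of the upper bound that we know is due to \citet{CMV22}. They treat a more general objective, using an exponentially large convex program, round-or-cut, and Lata{\l}a's moment inequality.

\paragraph{Our Results.}
We give a simpler proof of the main theorem of \citeauthor{MV21}, in the following explicit form. Throughout the paper,
\[
L=\lceil\ln(\ell+1)\rceil
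\qquad\text{and}\qquad
T=\frac{5L}{\ln(1+L)}.
\]
Thus $T=O(\log\ell/\log\log\ell)$ as $\ell\to\infty$.

\begin{theorem}\label{thm:main}
A deterministic polynomial-time algorithm finds a set $C$ of at most $k$ centers with
\[
\faircost(C)\le 2\cdot14^p\,(4+T)\,z^*.
\]
In particular, socially fair $\ell_p$-clustering has an $(e^{O(p)}\frac{\log\ell}{\log\log\ell})$-approximation.
\end{theorem}

The first step of the algorithm also gives their bicriteria result.

\begin{theorem}\label{thm:bicriteria}
For every $\gamma\in(0,1)$, a deterministic polynomial-time algorithm finds at most $k/(1-\gamma)$ centers of fair cost at most $2^{p+1}z^*/\gamma$.
\end{theorem}

Like both earlier proofs, ours follows the plan of \citet{CGTS02}: use an LP to find a cheap solution with $k+t$ centers, and then remove the surplus $t$. Three changes eliminate most of the work of carrying out this plan.
\begin{enumerate}
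\item \emph{The LP states directly what the rounding needs.}
\citeauthor{MV21} define a critical radius at each point and forbid assignments much longer than it. They then move demands, move fractional centers, and reroute assignments, checking feasibility each time. Two more lemmas bound the cost of closing a single center and carry the final cost back to the original instance. In our LP, the bound for a single center is itself a constraint. There are no critical radii and no assignments, and nothing is moved.

\item \emph{We select exactly $2t$ centers, one at a time.}
\citeauthor{MV21} close centers independently at random. This takes a Chernoff bound for the number of centers, and a variance estimate and Bennett's inequality for the costs. Here the number is fixed in advance, and the costs are bounded by averaging.

\item \emph{The filter is used twice.}
Both earlier proofs two-color a nearest-neighbor forest, so that each closed center has an open neighbor. We instead call the filter a second time.
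\end{enumerate}
The only outside result we use is that linear programs can be solved in polynomial time.

\paragraph{Related Work.}
The ingredients come from earlier work, and our contribution is the short argument that connects them. The filter goes back to \citet{Ples87} and \citet{LV92}. Passing through a half-integral solution, as we do in Lemma~\ref{lem:round}, is an idea of \citet{CGTS02}. Strengthening the LP with a guess of the optimum, so that expensive balls must be served, is due to \citet{MV21}. The quantity $\cost_j(P\setminus B)$ is the ``volume'' of \citet[Definition~2.1]{CMV22}. They relate it to the constraints of \citeauthor{MV21} in their Remark~2.4, and their Theorem~3.1(5) is a counterpart, for Voronoi cells, of the cost bound in Lemma~\ref{lem:round}. Clustering LPs written in terms of balls appear in \citet{CNS22}.

Lemma~\ref{lem:select} is an instance of the greedy derandomization method of \citet{Rag88} and \citet{You95}. It is a weighted, deterministic relative of the rounding for uniform metrics described by \citet{BCMN14}. \citet{AGGN10} also choose the centers to close by reweighting the groups. Better ratios are possible with additional centers or superpolynomial time; see \citet{GJ21} and \citet{GSV22}.

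\section{Preliminaries}\label{sec:prelim}

For a vector $y$ and a set $S$ of its indices, we write $y(S)=\sum_{v\in S}y_v$. A \emph{ball} is a set $\{u\in P:d(u,v)<\rho\}$, with $v\in P$ and $\rho>0$, that is not all of $P$. There are at most $n^2$ distinct balls. As in earlier work, we treat the numbers $d(u,v)^p$ as part of the input.

Let $X\subseteq P$, and let each $u\in X$ have a radius $r_u\ge0$. The procedure $\Filter(X,r)$ scans $X$ in nondecreasing order of radius. It keeps $u$ if every point kept so far is at distance more than $2r_u$ from $u$, and it returns the kept points.

\begin{claim}\label{clm:filter}
The set $Q=\Filter(X,r)$ satisfies
\begin{itemize}
\item[(a)] $d(u,Q)\le2r_u$ for all $u\in X$;
\item[(b)] $d(v,v')>2\max(r_v,r_{v'})$ for all distinct $v,v'\in Q$.
\end{itemize}
\end{claim}
\begin{proof}
A point $u$ is discarded only if a kept point lies within distance $2r_u$, which gives (a). Of two kept points, the later one has a radius at least as large and passed the test against the earlier one, which gives (b).
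\end{proof}

\section{An LP Relaxation for Socially Fair $\ell_p$-Clustering}\label{sec:lp}

The relaxation rests on one observation: a solution with no center in a ball $B$ is no better than the solution $P\setminus B$. For each point $u$, the variable $y_u\ge0$ indicates whether $u$ is a center, and the variable $c_u\ge0$ stands for $d(u,C)^p$. Given a number $z>0$, let $\LP(z)$ be the system
\begin{align}
y(P)&\le k, \label{lp:count}\\
\sum_{u\in P}w_j(u)\,c_u&\le z
 &&\text{for all } j\in[\ell], \label{lp:cost}\\
(1-y(B))\,d(u,P\setminus B)^p&\le c_u
 &&\text{for all } u\in P \text{ and all balls } B, \label{lp:point}\\
y(B)&\ge1
 &&\text{for all balls } B \text{ with } \faircost(P\setminus B)>z. \label{lp:forced}
\end{align}
It has $2n$ variables and $O(n^3+\ell)$ linear constraints.

\begin{claim}\label{clm:valid}
$\LP(z)$ is feasible whenever $z\ge z^*$.
\end{claim}
\begin{proof}
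Let $y$ be the indicator vector of an optimal solution $C^*$, and let $c_u=d(u,C^*)^p$. Then \eqref{lp:count} and \eqref{lp:cost} hold. If a ball $B$ meets $C^*$, then $y(B)\ge1$, so \eqref{lp:point} and \eqref{lp:forced} hold for $B$. Otherwise $C^*\subseteq P\setminus B$, so $d(u,P\setminus B)^p\le c_u$ for all $u$. This gives \eqref{lp:point}. It also gives $\faircost(P\setminus B)\le z^*\le z$, so \eqref{lp:forced} does not apply to $B$.
\end{proof}

A doubling search (Appendix~\ref{app:z}) now either finds a solution of cost $0$, or finds a value $0<z\le2z^*$ and a feasible solution $(y,c)$ of $\LP(z)$. We fix these $z$, $y$ and $c$ from here on.

\paragraph{Outline of the Algorithm.}
Step~1 filters $P$ down to a cheap set $Q$ of $k+t$ centers and surrounds them with disjoint balls. Step~2 selects $2t$ of these centers whose balls are cheap to leave empty. It enlarges their radii and filters $Q$, which removes at least $t$ centers.

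\section{Step 1: Constructing Disjoint Balls}\label{sec:step1}

Given a parameter $\gamma\in(0,1)$, let
\[
r_u=(c_u/\gamma)^{1/p}\quad\text{for } u\in P,
\qquad
Q=\Filter(P,r).
\]
By Claim~\ref{clm:filter}(a) and \eqref{lp:cost},
\begin{equation}\label{eq:Qcost}
\faircost(Q)\le 2^pz/\gamma.
\end{equation}
If $|Q|\le k$, we output $Q$. Assume therefore that $t=|Q|-k\ge1$. For $v\in Q$, define
\[
\rho_v=\tfrac12\,d(v,Q\setminus\{v\}),
\qquad
B_v=\{u\in P:d(u,v)<\rho_v\},
\qquad
q_v=\max\{0,\,1-y(B_v)\}.
\]
The balls $B_v$ are pairwise disjoint, since $\rho_v+\rho_{v'}\le d(v,v')$ for $v\ne v'$. One can read $q_v$ as the extent to which the LP leaves $B_v$ empty.

\begin{lemma}\label{lem:balls}
For every group $j$ and every $v\in Q$, the following hold.
\begin{itemize}
\item[(a)] $q(Q)\ge t$.
\item[(b)] $q_v\le\gamma$.
\item[(c)] $\sum_{v'\in Q}q_{v'}\cost_j(P\setminus B_{v'})\le z$.
\item[(d)] If $q_v>0$, then $\cost_j(P\setminus B_v)\le z$.
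\end{itemize}
\end{lemma}
\begin{proof}
(a) By disjointness and \eqref{lp:count}, $q(Q)\ge|Q|-y(P)\ge t$.

(b) We have $d(v,P\setminus B_v)\ge\rho_v$, and $\rho_v>r_v$ by Claim~\ref{clm:filter}(b). So \eqref{lp:point} gives $q_v\rho_v^p\le c_v=\gamma r_v^p<\gamma\rho_v^p$.

(c) Only points of $B_{v'}$ contribute to $\cost_j(P\setminus B_{v'})$. By \eqref{lp:point}, disjointness and \eqref{lp:cost}, the sum equals
\[
\sum_{v'\in Q}\sum_{u\in B_{v'}}w_j(u)\,q_{v'}\,d(u,P\setminus B_{v'})^p
\le\sum_{u\in P}w_j(u)\,c_u\le z.
\]

(d) This is the contrapositive of \eqref{lp:forced}.
\end{proof}

\section{Step 2: Removing the Surplus Centers}\label{sec:step2}

In this section, $\gamma=1/4$.

\subsection{Greedy Selection}

\begin{lemma}\label{lem:select}
One can find in polynomial time a set $D\subseteq Q$ of size $2t$ such that
\[
\sum_{v\in D}\cost_j(P\setminus B_v)\le Tz
\qquad\text{for all } j\in[\ell].
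\]
\end{lemma}
\begin{proof}
Let $V=\{v\in Q:q_v>0\}$ and $a_{jv}=\cost_j(P\setminus B_v)/z$. For $D\subseteq V$, define
\[
\Phi(D)=\sum_{j\in[\ell]}\ \prod_{v\in D}(1+La_{jv}).
\]
Start with $D=\emptyset$ and, $2t$ times, add the point $v\in V\setminus D$ that minimizes $\Phi(D\cup\{v\})$.

Before each addition, Lemma~\ref{lem:balls}(a,b) gives $q(V\setminus D)\ge t-|D|/4\ge t/2$. In particular, $V\setminus D$ is nonempty. Adding $v$ multiplies the $j$th term of $\Phi$ by $1+La_{jv}$. By Lemma~\ref{lem:balls}(c), the $q$-weighted average of this factor is
\[
\sum_{v\in V\setminus D}\frac{q_v}{q(V\setminus D)}\,(1+La_{jv})\le1+\frac{2L}{t}
\qquad\text{for every } j.
\]
Hence the weighted average of $\Phi(D\cup\{v\})$, and so also its minimum, is at most $(1+2L/t)\,\Phi(D)$. Since $\Phi(\emptyset)=\ell\le e^L$, the final set satisfies $\Phi(D)\le e^L(1+2L/t)^{2t}\le e^{5L}$.

By Lemma~\ref{lem:balls}(d), $a_{jv}\in[0,1]$ for $v\in V$. By convexity, $(1+L)^a\le1+La$ for $a\in[0,1]$. Thus, for each $j$,
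\[
(1+L)^{\sum_{v\in D}a_{jv}}\le\Phi(D)\le e^{5L}.
\]
Taking logarithms gives $\sum_{v\in D}a_{jv}\le T$.
\end{proof}

\subsection{Filtering Again}

Give each point of $D$ a radius that just reaches its nearest neighbor in $Q$. That is, let $s_v=2\rho_v$ for $v\in D$, and let $s_v=0$ for $v\in Q\setminus D$.

\begin{lemma}\label{lem:round}
The set $C=\Filter(Q,s)$ satisfies $|C|\le k$ and $\faircost(C)\le14^p(4+T)\,z$.
\end{lemma}
\begin{proof}
Put mass $1/2$ on each point of $D$ and mass $1$ on each point of $Q\setminus D$. The total mass is $|Q|-t=k$. Each set $N_v=\{v'\in Q:d(v,v')\le s_v\}$ has mass at least $1$, because it contains $v$ and, if $v\in D$, also a nearest neighbor of $v$. By Claim~\ref{clm:filter}(b), the sets $N_v$ with $v\in C$ are pairwise disjoint. Hence $|C|\le k$.

To bound the cost, take $u\in P$ and use Claim~\ref{clm:filter}(a) to choose $v\in Q$ with $d(u,v)\le2r_u$. The same claim gives $d(v,C)\le2s_v$. If $v\notin D$, it follows that $d(u,C)\le2r_u$. If $v\in D$, we use $\rho_v\le d(v,P\setminus B_v)\le2r_u+d(u,P\setminus B_v)$ to get
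\[
d(u,C)\le2r_u+4\rho_v\le10r_u+4\,d(u,P\setminus B_v)\le14\max\{r_u,\,d(u,P\setminus B_v)\}.
\]
As $r_u^p=4c_u$, in both cases
\[
d(u,C)^p\le14^p\Big(4c_u+\sum_{v'\in D}d(u,P\setminus B_{v'})^p\Big).
\]
Multiply by $w_j(u)$ and sum over $u$. By \eqref{lp:cost} and Lemma~\ref{lem:select}, $\cost_j(C)\le14^p(4z+Tz)$.
\end{proof}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Find $z\le2z^*$ and a solution $(y,c)$ of $\LP(z)$.
\STATE Let $Q=\Filter(P,r)$, where $r_u=(4c_u)^{1/p}$. If $|Q|\le k$, return $Q$.
\STATE Choose $D\subseteq Q$ of size $2(|Q|-k)$ greedily, as in Lemma~\ref{lem:select}.
\STATE Return $\Filter(Q,s)$, where $s_v=d(v,Q\setminus\{v\})$ for $v\in D$ and $s_v=0$ otherwise.
\end{algorithmic}
\caption{Socially fair clustering by filtering twice.}
\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} is deterministic and runs in polynomial time. If it stops in line~2, it returns at most $k$ centers of fair cost at most $4\cdot2^pz$, by \eqref{eq:Qcost}. Otherwise Lemma~\ref{lem:round} applies. In both cases the theorem follows from $z\le2z^*$.
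\end{proof}

\section{Bicriteria Approximation}\label{sec:bicriteria}

\begin{proof}[Proof of Theorem~\ref{thm:bicriteria}]
Run Step~1 with the given $\gamma$ and output $Q$. The cost bound follows from \eqref{eq:Qcost} and $z\le2z^*$. If $|Q|>k$, then Lemma~\ref{lem:balls}(a,b) gives $|Q|-k\le q(Q)\le\gamma|Q|$. So $|Q|\le k/(1-\gamma)$.
\end{proof}

\appendix
\section{Choosing the Value of $z$}\label{app:z}

If at most $k$ points have positive weight in some group, then any set of centers containing them has cost $0$, and we are done. Otherwise every solution omits such a point. Then $z_{\min}\le z^*\le n z_{\max}$, where $z_{\min}$ and $z_{\max}$ are the smallest and largest positive numbers of the form $w_j(u)\,d(u,v)^p$.

Try $z=z_{\min},2z_{\min},4z_{\min},\dots$ and stop at the first value for which $\LP(z)$ is feasible. By Claim~\ref{clm:valid}, this happens no later than the first value that is at least $z^*$, so $z\le2z^*$. The number of trials is at most $2+\log_2(nz_{\max}/z_{\min})$, which is polynomial in the input size. The search may stop at some $z<z^*$. This does no harm, since Sections~\ref{sec:step1} and~\ref{sec:step2} need only that $(y,c)$ is feasible and that $z\le2z^*$.

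\end{document}
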